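\documentclass{elsarticle}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,tikz}
\newtheorem{theorem}{Theorem}

\begin{document}
\begin{frontmatter}

\title{Particle Computation in One Maze: A Short Proof of PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider unit-size particles on a grid with fixed obstacles, where each command makes all particles slide as far as possible in one direction. Becker, Demaine, Fekete, Lonsford, and Morris-Wright proved that it is NP-hard to decide whether some particle can reach a given cell, and PSPACE-complete to find a shortest command sequence between two labeled configurations. Later work showed that the first problem is PSPACE-complete as well.

We give a short proof of all three statements by a single reduction, which starts directly from a space-bounded Turing machine. The workspace, which has holes, is a union of straight corridors given by five formulas. Each tape cell is one particle, and the particles interact only in a final corridor that counts them. If the machine halts after $t$ steps, a shortest solution has exactly $4t+1$ moves; otherwise there is no solution. We also condense the proof that unit-size particles admit no conservative dual-rail {\sc fan-out} gate into a brief counting argument.
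\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Particles that are too small to carry motors or processors can still be steered by gravity or a magnetic field. Such a field gives every particle the same instruction, so any difference in their behavior has to come from their surroundings. Becker et al.~\cite{BDFLM} studied what fixed obstacles can achieve in this setting, and divided the subject into two parts.

\bigskip
{\bf External Computation.}
An algorithm is given the obstacles and the particles, and has to plan the commands.
\begin{enumerate}
\item Can some particle be brought to a specified cell?
\item How many moves are needed to bring every particle to its own goal?
\end{enumerate}
The two main complexity theorems of~\cite{BDFLM} say that the first question is NP-hard (Theorem~1 there) and the second is PSPACE-complete (Theorem~10 there). Their proofs are unrelated. The first question is now known to be PSPACE-complete too~\cite{BGC20,FFRS}.

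Our contribution is one short proof of these known results. The idea is to let the commands guess the symbol under the head of a Turing machine, with ``left'' for one symbol and ``right'' for the other. Every particle follows the head and checks the guesses that concern its own tape cell. Its position therefore has to encode only polynomially many possibilities, and we can give each of them its own corridors. The hardness proof uses no earlier completeness theorem, and all of its geometry is in Table~\ref{tab:maze}.

\bigskip
{\bf Internal Computation.}
The command sequence is fixed, and the particles act as the signals of a circuit. Here the central negative result is that unit-size particles cannot copy a dual-rail signal (Theorem~14 of~\cite{BDFLM}). We give a proof of a few lines.

\bigskip
Section~\ref{sec:prelim} defines the problems, and Section~\ref{sec:related} compares our argument with earlier ones. Section~\ref{sec:mazes} contains the reduction and its consequences. Section~\ref{sec:logic} treats {\sc fan-out} gates, and Section~\ref{sec:conclusion} closes with an open question.

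\section{Problem Definition}\label{sec:prelim}

\subsection{Model}

We use the model of~\cite{BDFLM}.
\begin{enumerate}
\item A \emph{workspace} is a finite set of \emph{free} cells of $\mathbb Z^2$, given explicitly as an array. All other cells are obstacles. Particles occupy distinct free cells, one cell each.
\item A \emph{run} is a maximal set of consecutive free cells in a row or in a column.
\item The move $\ell$ packs the particles of each horizontal run against its left end, keeping their order. The moves $r$, $u$, and $d$ do the same to the right, upward, and downward.
\end{enumerate}

Given a workspace and an initial configuration, {\sc Occupancy} asks whether some move sequence ends with a particle on a specified cell. {\sc Relocation} asks the same for a specified particle. {\sc Reconfiguration} asks whether a specified configuration, labeled or unlabeled, can be reached. {\sc ShortestSequence} asks whether a specified labeled configuration can be reached in at most $B$ moves, where $B$ is written in binary.

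\subsection{Machines}

A \emph{machine} is a deterministic Turing machine together with the initial contents $x_1,\dots,x_n\in\{-1,+1\}$ of its $n$ tape cells. It has a state set $P$, a start state $p_0$, and a single halting state $p_*$. The head starts on cell~$1$, and head positions are taken modulo $n$. For $p\ne p_*$, the transition $\delta(p,\sigma)=(p',\sigma',\Delta)$ says that on reading $\sigma$ in state $p$, the machine enters $p'$, writes $\sigma'$, and moves the head by $\Delta\in\{-1,+1\}$. In indices we abbreviate $\pm1$ by $\pm$.

\section{Related Work}\label{sec:related}

\subsection{Hardness Proofs}

\paragraph{The original proofs}
Becker et al.~\cite{BDFLM} reduce 3SAT to {\sc Occupancy} with variable, clause, and check gadgets. For {\sc ShortestSequence} they build obstacles that realize permutations, and invoke Jerrum's theorem that finding shortest generator sequences in permutation groups is PSPACE-complete~\cite{Jerrum}.

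\paragraph{Reachability}
Balanza-Martinez et al.\ proved {\sc Relocation} and {\sc Reconfiguration} PSPACE-complete, first with the help of one $2\times2$ particle~\cite{BLC19}. They later obtained these results, and the one for {\sc Occupancy}, with unit-size particles alone~\cite{BGC20}. Avila-Jimenez et al.~\cite{ABE26} simulate space-bounded Turing machines with sliding polyominoes under a fixed rotation of commands.

\paragraph{Particles as automata}
The closest work consists of two recent papers. Fekete et al.~\cite{FFKRRS} simulate a binary automaton by one particle, with a cycle of four moves for each letter. Fekete, Friemel, Reinhardt, and Scheffer~\cite{FFRS} prove {\sc Occupancy} and {\sc Reconfiguration} PSPACE-complete even in workspaces without holes, which is a stronger result than we prove here.

The first stage of the proof in~\cite{FFRS} allows holes, and is the natural point of comparison. It starts from Kozen's theorem that {\sc Finite Function Generation} is PSPACE-complete~\cite{Kozen}, and reduces that problem to the case of two functions. It then joins a function gadget to a composition gadget, stacks one copy per particle, and attaches traps and a common column. We need neither Kozen's theorem nor the reduction to two functions, because our two letters are the two tape symbols. We also have no gadgets to join: every turn of a particle is an end of one straight corridor lying inside another, so one rule describes the effect of all commands, intended or not.

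\subsection{Borrowed Ideas}

Dividing a tape among small automata that check a common guessed computation goes back to Kozen~\cite{Kozen}; see Wehar~\cite{Wehar} for a recent version. Holzer and Schwoon~\cite{HS} applied automata simulation to the sliding puzzle Atomix. Realizing a map through private rows and columns, and computing an {\sc and} by stacking particles, are ideas of~\cite{BDFLM}. Dead ends that absorb backward moves, and classes of positions that keep particles in step, appear in~\cite[Theorem~11]{FFKRRS}. Trapping unsuccessful particles and collecting the others in a common corridor appears in~\cite{FFRS}. What we add is a choice of automata and coordinates for which these ideas fit into one short argument.

\section{Mazes}\label{sec:mazes}

\subsection{A Workspace for a Machine}

\begin{theorem}\label{thm:simulation}
Given a machine $M$ with $n$ tape cells, we can construct in polynomial time a connected workspace, start cells for $n$ unit-size particles, and goal cells $g_1,\dots,g_n$ with the following properties.
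\begin{enumerate}
\item[(a)] If $M$ halts after $t$ steps, then some sequence of $4t+1$ moves takes particle $i$ to $g_i$ for every $i$.
\item[(b)] If a sequence of $m$ moves ends with any particle on $g_n$, then $M$ halts, and its number of steps $t$ satisfies $4t+1\le m$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first describe what each particle remembers, and then turn this description into corridors.

\paragraph{Records}
A \emph{record} is a tuple $q=(i,c,p,h)$ with $i,h\in\{1,\dots,n\}$, $c\in\{-1,+1,\bot\}$, and $p\in P$. It says that cell $i$ contains $c$, the state is $p$, and the head is on cell $h$. The value $\bot$ marks a detected error. A record with $p\ne p_*$ is \emph{running}. A record with $p=p_*$ is \emph{good} if $c\neq\bot$, and \emph{bad} otherwise.

For a running record and a \emph{guess} $\sigma\in\{-1,+1\}$, let $\delta(p,\sigma)=(p',\sigma',\Delta)$ and define
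\[
f_\sigma(i,c,p,h)=(i,c',p',h+\Delta),\qquad
c'=\begin{cases}
c & \text{if } h\ne i,\\
\sigma' & \text{if } h=i \text{ and } c=\sigma,\\
\bot & \text{if } h=i \text{ and } c\ne\sigma.
\end{cases}
\]
Start with the $n$ records $s_i=(i,x_i,p_0,1)$ and apply the same guesses to all of them. They always agree in $p$ and $h$, so they stop running at the same time, if at all. As long as each guess is the symbol that $M$ actually reads, the records describe the true configuration of $M$. The first wrong guess puts $\bot$ into the record with $i=h$, and $\bot$ is never erased. Hence:
\begin{quote}
$(*)$\quad A sequence of $k$ guesses makes all $n$ records good if and only if $M$ halts after $k$ steps and the guesses are the symbols it reads.
\end{quote}

\paragraph{Corridors}
Let $K=6n^2|P|+2$. Identify the $3n^2|P|$ records with the even numbers $2,4,\dots,K-2$, in order of increasing $i$. Put $y_q=2K$ if $q$ is good, and $y_q=q+2K$ otherwise. The free cells are those of the corridors in Table~\ref{tab:maze}, which are sketched in Fig.~\ref{fig:maze}. Particle $i$ starts at the top of $U_{s_i}$, and its goal $g_i$ is the $i$th cell of $Z$ from the left.

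\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Corridor & Cells & One end & Other end\\
\midrule
$U_q$ & $\{q\}\times[-K,\,y_q]$ & top: inside $C_q$ if $q$ is running, & dead\\
 & & inside $Z$ if good, dead if bad & \\[3pt]
$C_q$ & $[f_-(q)-K,\,f_+(q)+K]\times\{q+2K\}$ & left: inside $D^-_{f_-(q)}$ & right: inside $D^+_{f_+(q)}$\\[5pt]
$D^\sigma_q$ & $\{q+\sigma K\}\times[q+\sigma K,\,3K]$ & bottom: inside $E^\sigma_q$ & dead\\[3pt]
$E^\sigma_q$ & $[q,\,3\sigma K]\times\{q+\sigma K\}$ & at $x=q$: inside $U_q$ & dead\\[3pt]
$Z$ & $[-3K,\,3K]\times\{2K\}$ & dead & dead\\
\bottomrule
\end{tabular}
\caption{The workspace. Here $\sigma=\pm1$ and $q$ ranges over all records, except that $C_q$ exists only for running $q$. The symbol $[a,b]$ denotes the integers between $a$ and $b$ inclusive, in either order. An end is \emph{inside} a corridor if it is one of that corridor's interior cells, and \emph{dead} if it lies on no other corridor.}
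\label{tab:maze}
\end{table}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.2cm,y=1.2cm,thick,>=stealth]
\draw[gray] (-3,2)--(3,2) node[right]{$Z$};
\draw[->] (.5,-1) node[below]{$U$}--(.5,2.5);
\draw[<->] (-.5,2.5)--(1.5,2.5);
\node[above] at (.5,2.5) {$C$};
\draw[->] (-.5,3) node[above]{$D^-$}--(-.5,-.5);
\draw[->] (1.5,3) node[above]{$D^+$}--(1.5,1.5);
\draw[->] (-3,-.5) node[left]{$E^-$}--(.5,-.5);
\draw[->] (3,1.5) node[right]{$E^+$}--(.5,1.5);
\end{tikzpicture}
\caption{Each black line stands for a bundle of parallel corridors indexed by records. Ends without arrowheads are dead. The corridors $U_q$ of good records stop on $Z$.}
\label{fig:maze}
\end{figure}

Since $0<q<K$, the columns $q-K$, $q$, $q+K$ are distinct over all records, and they lie strictly between $-K$ and $2K$. Likewise, the rows $q-K$, $q+K$, $2K$, $q+2K$ are distinct, and they lie strictly between $-K$ and $3K$. So each grid line carries at most one corridor, and no corridor runs along $y=-K$, $y=3K$, or $x=\pm3K$. The last two columns of the table follow by comparing coordinates.

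All endpoints have even coordinates. Of two horizontally adjacent free cells, one has odd $x$; it lies on a horizontal corridor and is not an end, so that corridor contains both cells. The same holds vertically. Thus \emph{the runs with more than one cell are exactly the corridors}. Every vertical corridor meets $Z$, and every horizontal corridor meets a vertical one, so the workspace is connected. It fits in a square of side $6K+1$.

\paragraph{Rounds}
A corridor with index $(i,c,p,h)$ \emph{belongs} to particle $i$. Because $f_\sigma$ preserves $i$, each end of such a corridor lies only on corridors that belong to $i$, and possibly on $Z$. A particle that slides along $Z$ stops among the $n\le K$ outermost cells on one side. No vertical corridor meets these cells, so it stays on $Z$ and never rests on another corridor again. By induction on the moves, particle $i$ rests only at ends of its own corridors until it slides along $Z$, and no two particles share a run other than $Z$.

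Until it slides along $Z$, a particle at an end of a corridor therefore obeys the following rule. A parallel move takes it to an end of the same corridor. A perpendicular move does nothing if its end is dead, and otherwise takes it to an end of the corridor named in the table. So from $U_q$ with $q$ running, the only way onward is a \emph{round}
\[
U_q\;\to\; C_q\;\to\; D^\sigma_{q'}\;\to\; E^\sigma_{q'}\;\to\; U_{q'},
\qquad q'=f_\sigma(q),\quad \sigma=\pm1 .
\]
A round takes at least four moves. From the top of $U_q$, the sequences $\langle \ell,d,r,u\rangle$ and $\langle r,d,\ell,u\rangle$ perform the rounds with $\sigma=-1$ and $\sigma=+1$, respectively, and finish at the top of $U_{q'}$.

During the rounds, the kind of corridor that a particle is in ($U$, $C$, $D^\pm$, or $E^\pm$) and the end that it occupies change in a way that does not depend on $q$. All particles start at the top of a corridor of kind $U$. Hence, under \emph{every} move sequence, they perform their rounds simultaneously and with the same guesses. If their records stop running, the rounds are over. A particle that has arrived in a bad $U_q$ stays there forever, while one in a good $U_q$ can leave only into $Z$.

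\paragraph{The final check}
For (a), perform $t$ rounds with the correct guesses, using $4t$ moves. By $(*)$, particle $i$ is then at $(q_i,2K)\in Z$ for a good record $q_i$. Our numbering gives $q_1<\dots<q_n$, so one more move $\ell$ takes particle $i$ to $g_i$ for every $i$.

For (b), consider the first move after which $g_n$ is occupied. No vertical corridor contains $g_n$, so this move is horizontal and packs the particles on $Z$ against one end. The cell $g_n$ is the $n$th from the left and is not among the $n$ rightmost cells. Hence all $n$ particles were on $Z$ before this move. A particle can first come to rest on $Z$ only at the top of a good $U_q$. So the particles had completed some number $k$ of common rounds, and these made all records good. By $(*)$, $M$ halts after $t=k$ steps. The rounds took at least $4t$ moves, so $m\ge4t+1$.
\end{proof}

\subsection{PSPACE-Completeness}

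The next theorem contains Theorems~1 and~10 of~\cite{BDFLM}, since PSPACE-hardness implies NP-hardness.

\begin{theorem}\label{thm:pspace}
For unit-size particles in connected workspaces, with holes allowed, {\sc Occupancy}, {\sc Relocation}, labeled and unlabeled {\sc Reconfiguration}, and {\sc ShortestSequence} are PSPACE-complete. The last problem remains PSPACE-hard when the target is promised to be reachable. A shortest sequence, if one exists, can be output using polynomial working space.
\end{theorem}

\begin{proof}
Fix a language in PSPACE and an input $w$. Encoding tape symbols by binary blocks and padding the input gives a Turing machine $N$ that decides $w$ on $s=|w|^{O(1)}$ binary cells. It takes at most $T=|P_N|\,s\,2^s$ steps, where $P_N$ is its state set, because it repeats no configuration.

Let $M$ run $N$, halt if $N$ accepts, and loop forever if $N$ rejects. Apply Theorem~\ref{thm:simulation}. If $N$ accepts, then (a) brings every particle to its goal within $4T+1$ moves. If $N$ rejects, then by (b) no particle ever occupies $g_n$. This proves hardness for all the problems at once, with target cell $g_n$, particle $n$, target configuration $(g_1,\dots,g_n)$, and bound $B=4T+1$.

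For the promise version, replace the loop by a binary counter on $O(\log T)$ extra cells that runs for more than $T$ steps and then halts. Now $M$ always halts, so the target is reachable. The optimum is exactly $4t+1$, which is at most $B$ if and only if $N$ accepts.

Membership holds for all workspaces. A nondeterministic algorithm guesses one move at a time and stores only the current configuration and a move counter, and $\mathrm{NPSPACE}=\mathrm{PSPACE}$ by Savitch's theorem~\cite{Savitch}. A shortest sequence repeats no configuration, so its length has polynomially many bits and can be found by binary search. To output such a sequence, repeatedly choose a move that lowers the remaining distance.
\end{proof}

\section{Limits of Particle Logic}\label{sec:logic}

In the maze above, the command sequence tells all particles which symbol is being read. Under a fixed command sequence, unit-size particles cannot copy information in this way.

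A conservative dual-rail {\sc fan-out} gate has a fixed workspace, a fixed move sequence, a set $S$ of cells holding supply particles, and two input cells $a,\bar a\notin S$. Among its output cells are two distinct cells $b_1,b_2$ for the copies of the signal. Both must end up occupied when the initial configuration is $S\cup\{a\}$, and both must end up empty when it is $S\cup\{\bar a\}$. The following is Theorem~14 of~\cite{BDFLM}. Our proof replaces their two lemmas on adding and deleting particles by one observation about sets, using the description of moves by runs that also appears in~\cite{FFKRRS}.

\begin{theorem}\label{thm:fanout}
There is no conservative dual-rail {\sc fan-out} gate with only unit-size particles.
\end{theorem}

\begin{proof}
In a run with $k$ particles, a move along that run fills the $k$ cells nearest to one end. As a map on sets of occupied cells, a move therefore preserves cardinality and inclusion. So does the map $F$ of the whole sequence. Each of $F(S\cup\{a\})$ and $F(S\cup\{\bar a\})$ thus consists of $F(S)$ and one more cell. At most one cell lies in the first set but not in the second, whereas the gate requires both $b_1$ and $b_2$ to do so.
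\end{proof}

\section{Conclusion}\label{sec:conclusion}

One explicit maze proves both main complexity theorems of~\cite{BDFLM}, along with the later PSPACE-completeness results for reachability in general workspaces. It spends one particle per tape cell and four moves per machine step.

The proof depends on letting corridors cross freely, and this creates holes. It therefore does not recover the hardness result of~\cite{FFRS} for workspaces without holes. Whether that result has an equally short proof is a natural next question.

\end{document}
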